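# The Exact Trade-off Between Width and Acceleration via Polyak's Momentum: Training a Nonlinear Network of Any Width from Any Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak's momentum is known to accelerate the training of neural networks that are wide enough to stay close to their linearization. It has been unclear whether the speed-up survives in narrow nonlinear networks, and whether width contributes to it or is only a device of the proofs. We answer both questions for one-hidden-layer networks with fixed output weights, a leaky analytic activation, and linearly independent inputs or features. Let $\kappa$ be the condition number of the Gram matrix and $m$ the width. For every $m$ and every initialization with bounded loss, Polyak's momentum with constant parameters reduces the loss by a factor $\epsilon$ within

$$O\Big(\big(\sqrt{\kappa}+\kappa^{3/4}m^{-1/8}\big)\log(2\kappa)\log(2/\epsilon)\Big)$$

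iterations. We also show that, in the worst case, every constant step size and momentum parameter need $\Omega(\sqrt\kappa+\kappa^{3/4}m^{-1/8})$ iterations to halve the loss, for all $m\ge2$. Vanilla gradient descent needs $\Omega(\kappa)$. Thus momentum accelerates at every width, and its optimal exponent at constant width is $3/4$. Up to logarithmic factors, the square-root rate is guaranteed exactly when $m\gtrsim\kappa^2$.

## 1 Introduction

Gradient descent with Polyak's momentum (Polyak, 1964), also called the Heavy Ball method, is the iteration

$$w_{t+1}=w_t-\eta\nabla\ell(w_t)+\beta(w_t-w_{t-1}),\qquad w_{-1}=w_0. \tag{1}$$

It is a standard way to train neural networks, and in practice it is often much faster than vanilla gradient descent ($\beta=0$).

Wang, Lin and Abernethy (2021) proved a speed-up of this kind. For a wide ReLU network and a deep linear network, they showed that (1) improves the dependence on a condition number from $\kappa$ to $\sqrt\kappa$. Related results for Nesterov's momentum followed (Liu et al., 2022; Liao and Kyrillidis, 2024; Xu et al., 2024). These analyses work in the lazy regime (Chizat et al., 2019), where a large width or a suitably scaled initialization makes the residual follow a small perturbation of a linear recursion. Mean-field analyses of momentum leave that regime and prove convergence, but not an accelerated rate (Krichene et al., 2020; Wu et al., 2022).

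Two questions remain. *Does momentum accelerate the training of a network that is far from linear? And does over-parametrization really help acceleration?* Wang et al. (2021) read their theorem as evidence for the second claim. A proof, however, requires a lower bound for narrow networks.

General results in non-convex optimization do not settle these questions. The losses studied below satisfy the Polyak–Łojasiewicz (PL) inequality, but no first-order method accelerates on the class of smooth PL functions (Yue et al., 2023). Acceleration under PL is known asymptotically near the minimizers (Kassing and Weissmann, 2024). Global results assume quasar-convexity, or that the gradient aims at a minimizer (Hinder et al., 2020; Gupta and Wojtowytsch, 2025; Hermant, 2026). Such conditions have been verified for generalized linear models, that is, for a single neuron (Wang and Wibisono, 2023).

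Discretization is a further obstacle, since (1) does not accelerate even on smooth strongly convex functions (Goujaud et al., 2025). Building on Muehlebach and Jordan (2021), Orvieto (2026) recently showed that it does, up to a logarithm, when the strongly convex function is analytic and the initial gap is bounded.

We study the network

$$\mathcal N_W(x):=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w^{(r)},x\rangle), \tag{2}$$

where the signs $a_r\in\{\pm1\}$ are fixed and $W=\{w^{(r)}\}_{r=1}^m$ is trained. The activation $\sigma$ is analytic with slope bounded away from zero, such as the leaky softplus. The width is arbitrary. Both questions are answered by the quantity

$$T(\kappa,m):=\sqrt\kappa+\frac{\kappa^{3/4}}{m^{1/8}}. \tag{3}$$

One might expect a monotone activation to make the problem essentially convex, with the usual rate $\sqrt\kappa$. This fails already for two neurons. They can travel along an almost flat valley of the loss while the residual vector rotates. The gradient in the ill-conditioned directions then keeps changing sign, and momentum cannot build up there. More friction stops the rotation, but it also slows the ill-conditioned directions. The best compromise gives (3).

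Our contributions are as follows.

- We prove that (1) trains (2) in $O(T(\kappa,m)\log(2\kappa)\log(2/\epsilon))$ iterations, at every width and from every initialization with bounded loss (Theorem 4). To our knowledge, this is the first global accelerated rate for a nonlinear network with several neurons that needs neither a large width nor a special initialization. The exponent $3/4$ also holds for training the first layer of a deep network (Corollary 1).
- We prove a matching lower bound $\Omega(T(\kappa,m))$ for every constant $(\eta,\beta)$, using one fixed activation and four samples (Theorem 5).

The upper bounds follow from a meta theorem (Theorem 3). Where earlier analyses require a nearly constant kernel, it requires only a Lipschitz choice of Newton directions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, treating weight matrices as vectors, and $\|\cdot\|_2$ for the spectral norm. The pseudo-inverse of $A$ is $A^+$. For complex vectors, $a\cdot b:=\sum_ia_ib_i$. The symbols $c,C$ denote positive constants that may change between occurrences, and $\lesssim$, $\asymp$ hide such constants. They are absolute unless stated otherwise.

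Given samples $(x_i,y_i)_{i=1}^n$, we minimize

$$\ell(W):=\tfrac12\|\xi(W)\|^2,\qquad \xi(W)_i:=\mathcal N_W(x_i)-y_i .$$

### 2.1 Prior result of Polyak's momentum

**Theorem 1** (Wang et al., 2021). *Let $\sigma$ be the ReLU, let $\|x_i\|\le1$, and use standard Gaussian weights and random signs. Suppose that the expected tangent kernel has least eigenvalue $\lambda>0$ and condition number $\bar\kappa$. If $m=\Omega(\lambda^{-4}n^4\bar\kappa^2\log^3(n/\delta))$, then with probability $1-\delta$, iteration (1) with suitable parameters satisfies*

$$\|\xi(W_t)\|\le C\sqrt{\bar\kappa}\,\big(1-c/\sqrt{\bar\kappa}\big)^t\,\|\xi(W_0)\|.$$

We quote this result only for comparison. Our assumptions are stronger on the activation and the data, and we make none on the width or on the distribution of the initial weights.

### 2.2 Settings and Assumptions

**Activation.** For $B\ge1$, we call $\sigma:\mathbb R\to\mathbb R$ *$B$-admissible* if $\sigma'\ge1/B$ on $\mathbb R$, and $\sigma$ extends holomorphically to the strip $|\mathrm{Im}\,z|<1$ with $|\sigma'|,|\sigma''|\le B$ there. Examples are $z+\tanh z$ and the leaky softplus $\alpha z+(1-\alpha)\log(1+e^z)$ with $0<\alpha<1$.

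**Data.** Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $G:=X^\top X$. We assume $\lambda_{\min}(G)>0$ and denote

$$\kappa:=\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)},\qquad \chi:=\frac{\max_i\|x_i\|}{\sqrt{\lambda_{\max}(G)}}\le1 .$$

For raw inputs this requires $n\le d$. The $x_i$ may instead be the outputs of any fixed feature map. A sufficiently wide frozen random layer makes $G$ positive definite with high probability whenever no two raw inputs are parallel.

Chen et al. (2022) study gradient flow under this assumption on the data. They observe that a leaky activation gives a global PL inequality. Indeed, at every $W$ the tangent kernel has its spectrum in $[\lambda_{\min}(G)/B^2,\,B^2\lambda_{\max}(G)]$, although the kernel itself is free to move. The standard PL argument then gives vanilla gradient descent a complexity $O(\kappa\log(1/\epsilon))$ for bounded initial loss.

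**Initialization.** We assume only that $\chi\|\xi(W_0)\|\le R$ for a known $R\ge1$. For example, take unit-norm inputs, bounded labels, and the random initialization of Theorem 1. Then $\mathbb E\|\xi(W_0)\|^2=O(n)$ at every width, so typically $R=O(\sqrt{n/\lambda_{\max}(G)})$.

## 3 Modular Analysis

In this section $\xi:\mathbb R^N\to\mathbb R^n$ is a general residual map, $\ell=\frac12\xi\cdot\xi$, and $R_0>0$ bounds the initial residual. We use two conditions.

**(A) Analyticity.** The map $\xi$ extends holomorphically to the tube $\{w\in\mathbb C^N:\|\mathrm{Im}\,w\|<\delta\}$, with $\|D\xi\|_2\le1$ there. We denote $\Lambda:=\max\{1,R_0/\delta\}$.

**(B) A Lipschitz Newton field.** There is a $C^1$ map $u:\mathbb R^N\to\mathbb R^N$ such that, whenever $\|\xi(w)\|\le2R_0$,

$$D\xi(w)\,u(w)=\xi(w),\qquad \|u(w)\|\le\frac{\|\xi(w)\|}{\sqrt\mu},\qquad \|Du(w)\|_2\le K .$$

The field $u$ appears only in the analysis. To see its role, consider the flow $\ddot w+\gamma\dot w+\nabla\ell(w)=0$. Its energy $\ell+\frac12\|\dot w\|^2$ decreases at the rate $\gamma\|\dot w\|^2$. Since $\langle u,\nabla\ell\rangle=2\ell$,

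$$\frac{d}{dt}\langle u(w),\dot w\rangle\le\Big(K+\frac{\gamma^2}{2\mu}\Big)\|\dot w\|^2-\ell(w).$$

With $\gamma=\sqrt{\mu K}$, the kinetic energy is therefore at least of order $\ell/K$ on average. This suggests the rate $\gamma/K=\sqrt{\mu/K}$, which Theorem 3 establishes in discrete time.

When $N>n$, the Newton equation has many solutions, and we may choose one with small $K$. The proofs of the next three lemmas are in Appendix A.

### 3.1 Realization: A well-conditioned map of ill-conditioned linear features

**Lemma 1.** *Let $\xi(w)=F(Aw)$ with $F\in C^2$, where $A$ has full row rank and singular values in $[\kappa^{-1/2},1]$. Suppose that $P(w):=DF(Aw)$ has full row rank, has singular values in $[b,1]$, and is $M$-Lipschitz in $w$ in the spectral norm, with $M>0$. Denote $\tau:=2MR_0$. Then (B) holds with*

$$\mu=\frac{b^2}{4\kappa},\qquad K=4+\frac{2\sqrt\kappa}{b^2}\big(\tau+\sqrt\tau\big).$$

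For $\tau\le1$ and constant $b$, the Gauss–Newton direction $(PA)^+\xi$ gives the bound $K\lesssim1+\kappa\tau$, and the direction $A^+P^+\xi$ gives $K\lesssim\sqrt\kappa$. Lemma 1 obtains $K\lesssim1+\sqrt{\kappa\tau}$. It takes a Levenberg–Marquardt step and removes the remaining residual with $A^+P^+$.

### 3.2 Realization: One-layer network

**Lemma 2.** *Let $\sigma$ be $B$-admissible. In the variable $w=B\sqrt{\lambda_{\max}(G)}\,W$, the residual of (2) satisfies (A) with $\delta=1/\chi$. It satisfies the hypotheses of Lemma 1 with $b=B^{-2}$ and $M=\chi/\sqrt m$.*

### 3.3 Realization: Deep network

Let $V_1,\dots,V_L$ be fixed matrices of full row rank, and let

$$\mathcal N^{\rm deep}_W(x):=V_L\,\sigma\big(V_{L-1}\cdots\sigma(V_1\,\sigma(Wx))\big). \tag{4}$$

**Lemma 3.** *Let $\sigma$ be $B$-admissible. There are constants $C_V,b>0$, depending only on $B$ and $V_1,\dots,V_L$, with the following property. In the variable $w=C_V\sqrt{\lambda_{\max}(G)}\,W$, the residual of (4) satisfies (A) with $\delta=1/\chi$, and the hypotheses of Lemma 1 with this $b$ and $M=\chi$.*

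### 3.4 A key theorem of bounding the energy error

Define the energy $E(w,v):=\ell(w)+\frac12\|v\|^2$. The Verlet step $(w,v)\mapsto(w',v')$ of length $h$ is

$$U=v-\tfrac h2\nabla\ell(w),\qquad w'=w+hU,\qquad v'=U-\tfrac h2\nabla\ell(w'). \tag{5}$$

**Theorem 2.** *There are absolute constants $c_0\in(0,1/40]$ and $C$ such that the following holds. Assume (A). Let $p\ge1$ be an integer and $0<h\le c_0/(p\Lambda)$. Then there is a real function $\tilde E$ on $\{E\le2R_0^2\}$ such that*

1. *$|\tilde E-E|\le E/10$;*
2. *$\tilde E(w,\beta v)\le\tilde E(w,v)-\frac{1-\beta}4\|v\|^2$ for all $\beta\in[0,1]$;*
3. *if $E(w,v)\le R_0^2$, then*
$$|E(w',v')-E(w,v)|\le \tfrac1{10}E(w,v),\qquad |\tilde E(w',v')-\tilde E(w,v)|\le C\,4^{-p}E(w,v).$$

Modified energies are classical in numerical integration (Hairer et al., 2006). Orvieto (2026) proves estimates of this type for strongly convex functions. He also splits (1) into a Verlet step and damping, and uses evenness in $v$ to control the damping. We need the estimates without convexity, so Appendix B gives a direct proof. It builds $\tilde E$ from finite differences along the orbit, in the spirit of Skeel and Hardy (2001).

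### 3.5 Meta theorem

**Theorem 3.** *Assume (A) and (B), with $\mu\le1\le K$ and $\mu K\le\Lambda^2$. For a sufficiently large absolute constant $C_0$, set*

$$p=\Big\lceil C_0\log\frac{2\Lambda K}{\mu}\Big\rceil,\qquad h=\frac{c_0}{p\Lambda},\qquad \beta=1-h\sqrt{\mu K},\qquad \eta=\frac{1+\beta}2h^2 .$$

*If $\|\xi(w_0)\|\le R_0$, then (1) satisfies, for all $t\ge0$,*

$$\ell(w_t)\le2\Big(1-\frac h{416}\sqrt{\frac\mu K}\Big)^t\ell(w_0).$$

*Proof.* Let $v_t:=(w_{t+1}-w_t)/h+\frac h2\nabla\ell(w_t)$. If $(w',v')$ is the Verlet step from $(w_t,v_t)$, then (1) says that $(w_{t+1},v_{t+1})=(w',\beta v')$. Also $v_0=-\frac{\beta h}2\nabla\ell(w_0)$. Since $\|\nabla\ell\|\le\|\xi\|$, we have $E(w_0,v_0)\le(1+h^2/4)\,\ell(w_0)$.

Define

$$\tilde u:=u+8Kh^2\nabla\ell,\qquad \varepsilon:=\frac1{104}\sqrt{\frac\mu K},\qquad V(w,v):=\tilde E(w,v)+\varepsilon\langle\tilde u(w),v\rangle .$$

The cross term satisfies

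$$\varepsilon|\langle\tilde u,v\rangle|\le\tfrac1{104}\big(K^{-1/2}+8h(1-\beta)\big)\|\xi\|\|v\|\le E/52 .$$

Hence $|V-E|\le E/8$ on $\{E\le2R_0^2\}$.

Suppose that $E(w,v)\le R_0^2$. Then $\|\xi\|\le\sqrt2(1+2h)R_0\le2R_0$ on the segment $[w,w']$. Cauchy's estimate bounds the directional derivatives of $D\xi$ by $1/\delta$. On this segment we thus have $\|\nabla^2\ell\|_2\le3\Lambda$ and $\|D\tilde u\|_2\le2K$.

Write $g:=\nabla\ell(w')$, and note that $\langle\tilde u,\nabla\ell\rangle=2\ell+8Kh^2\|\nabla\ell\|^2\ge0$. By (5),

$$\begin{aligned}\langle\tilde u(w'),v'\rangle-\langle\tilde u(w),v\rangle&=\langle\tilde u(w')-\tilde u(w),U\rangle-\tfrac h2\langle\tilde u(w'),g\rangle-\tfrac h2\langle\tilde u(w),\nabla\ell(w)\rangle\\&\le2Kh\|U\|^2-h\ell(w')-4Kh^3\|g\|^2\\&\le4Kh\|v'\|^2-h\ell(w')-3Kh^3\|g\|^2,\end{aligned}$$

where the last step uses $U=v'+\frac h2g$. Replacing $v'$ by $\beta v'$ changes the inner product by at most

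$$\begin{aligned}(1-\beta)|\langle\tilde u(w'),v'\rangle|&\le h\sqrt K\,\|\xi(w')\|\|v'\|+8Kh^2\|g\|\|v'\|\\&\le\tfrac h2\ell(w')+9Kh\|v'\|^2+2Kh^3\|g\|^2 .\end{aligned}$$

We combine these two bounds with Theorem 2 and the identity $(1-\beta)/4=26\varepsilon Kh$:

$$\begin{aligned}V(w',\beta v')-V(w,v)&\le C4^{-p}E(w,v)-13\varepsilon Kh\|v'\|^2-\tfrac{\varepsilon h}2\ell(w')\\&\le C4^{-p}E(w,v)-\tfrac{\varepsilon h}2E(w',v').\end{aligned}$$

For $C_0$ large, $C4^{-p}\le\varepsilon h/10$. Since $E(w',v')\ge0.9\,E(w,v)$ and $V\le9E/8$, we get

$$V(w',\beta v')\le(1-\varepsilon h/4)\,V(w,v).$$

By induction on $t$,

$$E(w_t,v_t)\le\tfrac97(1-\varepsilon h/4)^tE(w_0,v_0)\le2(1-\varepsilon h/4)^t\ell(w_0)\le R_0^2 .$$

This maintains the induction hypothesis and proves the theorem. ∎

## 4 Main results

### 4.1 Acceleration for training $\mathcal N_W(x)$ at every width

**Theorem 4.** *Let $\sigma$ be $B$-admissible, $\lambda_{\min}(G)>0$, $m\ge1$, and $R\ge1$. There are parameters*

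$$\eta=\Theta\Big(\frac1{\lambda_{\max}(G)\,R^2\log^2(2R\kappa)}\Big),\qquad 1-\beta=\Theta\Big(\frac{T(\kappa,m)}{\kappa\sqrt R\,\log(2R\kappa)}\Big),$$

*depending only on $B,R,m,\kappa$ and $\lambda_{\max}(G)$, with the following property. For all signs and labels, and every $W_0$ with $\chi\|\xi(W_0)\|\le R$, gradient descent with Polyak's momentum satisfies*

$$\ell(W_t)\le2\Big(1-\frac{c}{R^{3/2}\log(2R\kappa)\;T(\kappa,m)}\Big)^t\ell(W_0)\qquad\text{for all }t\ge0 .$$

*The constant $c>0$ and the constants in $\Theta$ depend only on $B$.*

The bound is deterministic and holds from the first iteration. It has no further dependence on $n$ or $d$.

**Corollary 1.** *Theorem 4 holds for the deep network (4), with $T(\kappa,m)$ replaced by $\kappa^{3/4}$ and with constants depending on $B$ and $V_1,\dots,V_L$.*

Both proofs are in Appendix C.

### 4.2 A matching lower bound for all constant parameters

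**Theorem 5.** *There are absolute constants $B,c>0$ and one $B$-admissible activation $\sigma$ with the following property. For each $\kappa\ge5$, there are four inputs in $\mathbb R^5$ whose Gram matrix has condition number $\kappa$. For all $m\ge2$, all signs, all $\eta>0$ and all $\beta\in[0,1]$, there are labels and an initialization with $0<\|\xi(W_0)\|\le2$ such that*

$$\ell(W_t)>\tfrac12\ell(W_0)\qquad\text{for all }t\le c\,T(\kappa,m).$$

*If $\beta=0$, they can be chosen so that this holds for all $t\le c\kappa$.*

The proof is in Appendix D. For this activation and $R=2$, Theorems 4 and 5 determine the worst-case number of iterations needed to halve the loss under the best tuning, up to a factor $\log\kappa$:

| Width | Vanilla gradient descent | Polyak's momentum |
|---|---|---|
| constant $m\ge2$ | $\kappa$ | $\kappa^{3/4}$ |
| $m=\kappa^s$, $0<s<2$ | $\kappa$ | $\kappa^{3/4-s/8}$ |
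| $m\ge\kappa^2$ | $\kappa$ | $\kappa^{1/2}$ |

So over-parametrization provably helps acceleration. Width leaves the worst-case exponent of gradient descent unchanged and improves that of momentum.

**Remark.** Narrow networks also call for more friction than the lazy theory prescribes. For $m=2$, the lazy tuning $\eta\asymp1/\lambda_{\max}(G)$, $1-\beta\asymp\kappa^{-1/2}$ needs $\Omega(\kappa^{5/6})$ iterations in the worst case (Appendix D.3). Theorem 4 uses $1-\beta$ of order $\kappa^{-1/4}/\log\kappa$.

## 5 Conclusion

For the networks studied here, Polyak's momentum accelerates training without any lazy regime. Its worst-case complexity is $\sqrt\kappa+\kappa^{3/4}m^{-1/8}$ up to one logarithm.

The upper bound does not cover the ReLU or trained output weights, and we have not optimized its dependence on $R$. The lower bound concerns constant parameters, and it uses a specially constructed activation and worst-case initial weights. We do not know whether a parameter schedule, or another first-order method, can beat the exponent $3/4$ at constant width.

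## A Proof of Lemma 1, Lemma 2, and Lemma 3

*Proof of Lemma 1.* Let $J:=D\xi=PA$. It has full row rank and singular values in $[b/\sqrt\kappa,1]$. Define

$$Q:=(JJ^\top+\tau I)^{-1},\qquad z:=Q\xi,\qquad u:=J^\top z+\tau A^+P^+z .$$

Since $AA^+=I$ and $PP^+=I$, we have $Ju=(JJ^\top+\tau I)z=\xi$. Each of the two terms of $u$ has norm at most $\sqrt\kappa\,\|\xi\|/b$. This gives the value of $\mu$.

Now let $\|\xi\|\le2R_0=\tau/M$, and let a dot denote the derivative along a unit vector $e$. Then $\|\dot P\|_2,\|\dot J\|_2\le M$. The singular value decomposition of $J$ gives

$$\|Q\|_2\le\frac1\tau,\qquad \|QJ\|_2\le\frac1{2\sqrt\tau},\qquad \|J^\top QJ\|_2\le1 .$$

It follows that $\|z\|\le1/M$, $\|\dot J^\top z\|\le1$, and $\|\dot JJ^\top z\|\le\sqrt\tau/2$. Differentiating $(JJ^\top+\tau I)z=\xi$ yields

$$\dot z=QJ\,(e-\dot J^\top z)-Q\,\dot JJ^\top z .$$

Hence $\|\dot z\|\le2/\sqrt\tau$ and $\|J^\top\dot z\|\le9/4$. The derivative of $J^\top z$ therefore has norm at most $4$.

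The derivative of $P^+=P^\top(PP^\top)^{-1}$ is $-P^+\dot PP^++(I-P^+P)\dot P^\top(PP^\top)^{-1}$, which has norm at most $2M/b^2$. So the derivative of $\tau A^+P^+z$ has norm at most $\sqrt\kappa\,(2\tau/b^2+2\sqrt\tau/b)$. ∎

*Proof of Lemma 2.* View $w$ as an $m\times d$ matrix, and set

$$Aw:=\frac{wX}{\sqrt{\lambda_{\max}(G)}}\in\mathbb R^{m\times n},\qquad F(Z)_i:=\frac1{\sqrt m}\sum_ra_r\sigma(Z_{ri}/B)-y_i .$$

Then $\xi=F\circ A$, and $A$ is onto with singular values in $[\kappa^{-1/2},1]$. For every $e$, each column of $Ae$ has norm at most $\chi\|e\|$. Thus $\xi$ is holomorphic for $\|\mathrm{Im}\,w\|<1/\chi$.

Row $i$ of $DF$ is supported on column $i$ of $Z$, with entries $a_r\sigma'(Z_{ri}/B)/(B\sqrt m)$. The rows have disjoint supports, so their norms are the singular values. These norms are at most $1$ on the tube and at least $B^{-2}$ at real points. Moving a real $w$ by a real $e$ changes each row by at most $\chi\|e\|/\sqrt m$. ∎

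*Proof of Lemma 3.* Use the same $A$, and write $\mathcal N^{\rm deep}_W(x)=f(Wx)$. Since $|\mathrm{Im}\,\sigma(z)|\le B|\mathrm{Im}\,z|$, there is a constant $C_V$ such that $f$ is holomorphic on $\|\mathrm{Im}\,z\|<1/C_V$, with $\|Df\|_2\le C_V$ there.

The matrix $P(w)$ is block diagonal with blocks $Df(Wx_i)/C_V$. It is thus holomorphic and bounded by $1$ for $\|\mathrm{Im}\,w\|<1/\chi$. This gives (A), and Cauchy's estimate gives $M=\chi$. At real points, $Df$ is a product of the $V_l$ and of $L$ diagonal matrices with entries at least $1/B$. We may therefore take $b=C_V^{-1}B^{-L}\prod_l\sigma_{\min}(V_l)$. ∎

## B Proof of Theorem 2

**The orbit.** Let $h_0:=1/(20p\Lambda)$. Fix $0\le a\le2R_0$ and a real $w$ with $\|\xi(w)\|\le a$. Allow $v$ and $h$ to be complex, with $\|v\|\le2a$ and $|h|\le h_0$. Define the undamped orbit in both time directions by

$$X_0=w,\qquad U_0=v-\tfrac h2\nabla\ell(w),\qquad X_{j+1}=X_j+hU_j,\qquad U_j=U_{j-1}-h\nabla\ell(X_j).$$

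We have $3ph_0a\le0.3\min\{a,\delta\}$, and $\|\nabla\ell\|\le\|\xi\|$ on the tube. Induction on $|j|\le p$ shows that the orbit stays in the tube, is holomorphic in $(v,h)$, and satisfies

$$\|X_j-w\|\le3|j||h|a,\qquad \|\xi(X_j)\|\le2a,\qquad \|U_j-v\|\le(2|j|+1)|h|a . \tag{6}$$

**The modified energy.** The central difference coefficients

$$\nu_k:=\frac{(-1)^{k+1}(p!)^2}{k\,(p-k)!\,(p+k)!},\qquad 1\le k\le p,$$

satisfy, by Lagrange interpolation,

$$\sum_{k=1}^p\nu_k\big(q(k)-q(-k)\big)=q'(0)\quad\text{for every polynomial }q\text{ of degree at most }2p. \tag{7}$$

In particular $\sum_k2k\nu_k=1$. Also $k|\nu_k|=\prod_{i=1}^k\big(1-\frac k{p+i}\big)\le e^{-k^2/(2p)}$, so $\sum_kk^2|\nu_k|\le Cp$. Define

$$H(w,v):=\sum_{k=1}^p\nu_k\Big[\sum_{j=1-k}^{k}\ell(X_j)+\sum_{|j|<k}U_0\cdot U_j-\sum_{i=1}^{k-1}U_{i-k}\cdot U_i\Big],$$

$$\tilde E(w,v):=\tfrac12\big(H(w,v)+H(w,-v)\big).$$

By (6), the $k$-th bracket equals $2k\,\ell(w)+k\,v\cdot v+O(k^2|h|a^2)$. Therefore

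$$\big|\tilde E(w,v)-\ell(w)-\tfrac12v\cdot v\big|\le Cp|h|a^2 . \tag{8}$$

From now on $(w,v)$ is real and $a:=\sqrt{2E(w,v)}$.

**Parts 1 and 2.** Part 1 is (8) with $c_0$ small. For Part 2, assume $v\ne0$. The function $\zeta\mapsto\tilde E(w,\zeta v)-\ell(w)-\frac12\zeta^2\|v\|^2$ is even and holomorphic for $|\zeta|<2a/\|v\|$. It can thus be written as $\Gamma(\zeta^2)$, where $\Gamma$ is holomorphic on the disc of radius $4a^2/\|v\|^2\ge4$.

By (8) and Cauchy's estimate, $|\Gamma'|\le Cph\|v\|^2\le\|v\|^2/4$ on $[0,1]$. Hence

$$\tilde E(w,v)-\tilde E(w,\beta v)\ge\tfrac14(1-\beta^2)\|v\|^2\ge\tfrac14(1-\beta)\|v\|^2 .$$

**Part 3.** The first inequality follows from (5) and (6) with $c_0$ small. In particular, $(w',v')$ lies in the domain of $\tilde E$.

The formula for $H$ is invariant under the reflection $(X_j,U_j)\mapsto(X_{1-j},-U_{-j})$. The reflected sequence is the orbit of $(w',-v')$, so

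$$H(w',-v')=H(w,v).$$

The orbit of $(w,-v)$ is $(X_{-j},-U_{-j-1})$, and its reflection is $(X_{j-1},U_{j-1})$. So $H(w,-v)$ is given by the formula for $H$ with every index lowered by one. The difference between the two $k$-th brackets telescopes to

$$\ell(X_k)-\ell(X_{-k})+(U_0-U_{-1})\cdot\sum_{j=-k}^{k-1}U_j .$$

Since $U_0-U_{-1}=-h\nabla\ell(w)$, we obtain

$$e(w,v):=H(w,v)-H(w,-v)=\sum_{k=1}^p\nu_k\Big[\ell(X_k)-\ell(X_{-k})-\nabla\ell(w)\cdot(X_k-X_{-k})\Big].$$

Together these identities give

$$\tilde E(w',v')-\tilde E(w,v)=\tfrac12\big(e(w,v)+e(w',v')\big). \tag{9}$$

It remains to bound $e$. By (6), it is holomorphic in $h$ with $|e|\le Ca^2$ for $|h|\le h_0$. We claim that it vanishes to order $2p+1$ at $h=0$.

Expand $X_k=\sum_{j\ge0}h^jP_j(k)$, with $P_0=w$. Then $P_j$ agrees on $\{-p,\dots,p\}$ with a polynomial of degree at most $j$. This follows by induction from $X_{k+1}-2X_k+X_{k-1}=-h^2\nabla\ell(X_k)$. Indeed, the second difference of $P_1$ vanishes. For $j\ge2$, the second difference of $P_j$ is a sum of multilinear expressions in $P_{j_1},\dots,P_{j_l}$ with $j_1+\dots+j_l=j-2$, so it has degree at most $j-2$.

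Let $Y(s):=\sum_{j\le2p}h^jP_j(s)$, so that $Y(0)=w$. Modulo $h^{2p+1}$, both $Y(s)$ and $\ell(Y(s))$ are polynomials in $s$ of degree at most $2p$. By (7),

$$e\equiv(\ell\circ Y)'(0)-\nabla\ell(w)\cdot Y'(0)=0\pmod{h^{2p+1}} .$$

The Schwarz lemma now gives $|e|\le Ca^2(h/h_0)^{2p+1}\le C4^{-p}a^2$ for $0<h\le h_0/2$. Applying this at $(w,v)$ and at $(w',v')$ in (9) completes the proof. ∎

## C Proof of Theorem 4 and Corollary 1

We work in the variable $w$ of Lemma 2. Iteration (1) in $w$ with step size $\eta$ is iteration (1) in $W$ with step size $\eta/(B^2\lambda_{\max}(G))$.

Take $R_0=R/\chi$. Then $\Lambda=R$ and $\tau=2R/\sqrt m$, so $\tau+\sqrt\tau\le4Rm^{-1/4}$. Condition (B) persists when $\mu$ decreases or $K$ increases. By Lemma 1, it holds with

$$\mu=\frac1{16B^4\kappa},\qquad K=8B^4R\big(1+\sqrt\kappa\,m^{-1/4}\big).$$

These values satisfy $\mu\le1\le K$ and $\mu K\le R\le\Lambda^2$. With constants depending only on $B$, we have

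$$\sqrt{K/\mu}\asymp\sqrt R\;T(\kappa,m),\qquad \sqrt{\mu K}\asymp\frac{\sqrt R\;T(\kappa,m)}{\kappa},\qquad h\asymp\frac1{R\log(2R\kappa)} .$$

Theorem 3 now gives Theorem 4. For Corollary 1, we use Lemma 3 instead. Then $\tau=2R$, and the same computation applies with $m=1$ and with $b^{-2}$ in place of $B^4$. ∎

## D Proof of Theorem 5

The notation in this appendix is independent of Section 3. Let $\mu:=4/(\kappa-1)\le1$, and let $e_0,e_{1+},e_{1-},e_{2+},e_{2-}$ be an orthonormal basis of $\mathbb R^5$. The four inputs are

$$x_{j\pm}:=e_0+\sqrt\mu\,e_{j\pm},\qquad j=1,2 .$$

Their Gram matrix is $\mathbf 1\mathbf 1^\top+\mu I$, which has condition number $(4+\mu)/\mu=\kappa$. We need two supporting lemmas.

### D.1 One activation can imitate many

Let $\mathcal B$ be the set of functions that are holomorphic and bounded by $10$ on the strip $|\mathrm{Im}\,z|<5/4$, and real on $\mathbb R$. A *generalized network* of slope $\alpha$ has the residuals

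$$\xi_i(W)=\frac1{\sqrt m}\sum_{r=1}^m\sigma_{ri}(\langle w^{(r)},x_i\rangle)-y_i,\qquad \sigma_{ri}(x)=\alpha x+\psi_{ri}(x),\quad\psi_{ri}\in\mathcal B,$$

and is initialized at $W_0=0$. The next lemma uses Birkhoff's (1929) idea of a function with dense translates. Maiorov and Pinkus (1999) use a similar idea to build activations.

**Lemma 4.** *There are absolute constants $\alpha,B\ge1$ and a $B$-admissible $\sigma$ with the following property. Fix a generalized network of slope $\alpha$, signs $a_r$, parameters $(\eta,\beta)$, and a horizon $T$. With suitable labels and initialization, the network (2) reproduces the losses $\ell(W_0),\dots,\ell(W_T)$ of the generalized network to any prescribed accuracy.*

*Proof.* The set $\mathcal B$ is separable under locally uniform convergence. Choose a sequence $(\varphi_l)$ that lists each member of a countable dense subset infinitely often, and set

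$$\varphi(z):=\sum_{l\ge1}e^{-(z-4^l)^2/l^2}\,\varphi_l(z-4^l).$$

On the strip, the $l$-th term has modulus at most $10e^2\exp(-(\mathrm{Re}\,z-4^l)^2/l^2)$. For each $z$, all but at most one $l$ satisfy $|\mathrm{Re}\,z-4^l|\ge4^l/2$. Hence $\varphi$ is holomorphic and bounded on the strip. The same bound on the terms shows that $\varphi(4^l+\cdot)-\varphi_l\to0$ locally uniformly as $l\to\infty$.

Thus translates of $\varphi$ approximate each member of $\mathcal B$, together with its derivative, on compact sets. Let $\alpha:=1+\sup_{\mathbb R}|\varphi'|$ and $\sigma(z):=\alpha z+\varphi(z)$. By Cauchy's estimates, $\sigma$ is $B$-admissible for an absolute $B$.

Choose $b_{ri}$ so that $\varphi(b_{ri}+\cdot)$ approximates $a_r\psi_{ri}(a_r\,\cdot)\in\mathcal B$. Then $a_r\sigma(b_{ri}+a_rx)-\alpha a_rb_{ri}$ approximates $\sigma_{ri}(x)$. The inputs are linearly independent, so there is a $W_0$ with $\langle w_0^{(r)},x_i\rangle=b_{ri}$.

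Absorb the constants $\alpha a_rb_{ri}$ into the labels, and use the coordinates $a_r(w^{(r)}-w_0^{(r)})$. This change of coordinates is an isometry, so it commutes with (1). In these coordinates, the loss of (2) converges to the generalized loss in $C^1_{\rm loc}$ as the approximation improves. The first $T$ iterates and their losses converge as well. ∎

### D.2 An instance with a rotating residual

For an integer $T\ge1$, denote $\gamma:=\max\{1-\beta,1/T\}$, so that $\sum_{\tau<T}\beta^\tau\le1/\gamma$.

**Lemma 5.** *There is an absolute constant $\theta>0$ such that the following holds. Suppose that $m\ge2$, $0<\eta\le1$, $\beta\in[0,1]$, and*

$$\sqrt m\,\gamma^3T\le\theta^2\eta,\qquad \sqrt m\,\eta\mu^2\gamma T^3\le\theta^{10}. \tag{10}$$

*Then some generalized network has $0.9\le\ell(W_t)\le1.1$ for all $t\le T$.*

*Proof.* The weights will have one fast coordinate $s$ and six slow coordinates $z$. As $s$ increases, the residual will rotate with almost constant norm. We design the activations to cancel the small drift of $z$. That drift depends on the activations in turn, so we close the loop with a fixed point.

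**Step 1: Parameters.** We will choose an absolute constant $C_1\ge1$ in Step 4, and then take $\theta$ sufficiently small. Once $\theta$ is small in terms of $C_1$, the implied constants below depend on neither. Set

$$\eta':=\frac\eta{\sqrt m},\qquad \omega:=\theta\sqrt{\frac{\eta'}{\gamma T}},\qquad \varepsilon_0:=\frac{\gamma\omega}{\eta'},\qquad \varepsilon_1:=\frac{\omega^2}{\eta'},\qquad S:=C_1\omega T .$$

From (10) and $\gamma T\ge1$, we get

$$\gamma\le\omega\le\theta,\qquad \varepsilon_0\le\varepsilon_1\le\theta^2,\qquad \varepsilon_0S=C_1\theta^2,\qquad S\ge1,\qquad \frac{\eta\mu}{\omega^2}\le\theta^2\varepsilon_0 . \tag{11}$$

Define

$$\rho(x):=\big(1-\varepsilon_0S\tanh(x/S)-\varepsilon_1\tanh x\big)^{1/2},\qquad \Psi_1(x):=\rho(x)\cos x,\qquad \Psi_2(x):=\rho(x)\sin x .$$

For small $\theta$, the $\Psi_j$ are holomorphic and bounded by $3$ on $|\mathrm{Im}\,x|<3/2$. The term with $\varepsilon_1$ will accelerate $s$ from rest to a speed of order $\omega$. The term with $\varepsilon_0$ will sustain this speed against friction.

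**Step 2: The reduced dynamics.** Let $k:=\lfloor\sqrt m\rfloor\le m/2$ and $q:=k/\sqrt m\in[\frac12,1]$. Given $\psi_1,\psi_2\in\mathcal B$, take zero labels and three groups of neurons:

- $k$ neurons with $\psi_{r,j+}=\psi_j$ and $\psi_{r,j-}=0$;
- $k$ neurons with $\psi_{r,j+}=0$ and $\psi_{r,j-}(x)=-\psi_j(-x)$;
- $m-2k$ neurons with $\psi_{r,j\pm}=0$.

Let $\Pi$ be the orthogonal involution with $\Pi e_0=-e_0$ and $\Pi e_{j\pm}=-e_{j\mp}$. For $s\in\mathbb R$ and $z=(z_{j+},z_{j-},z_{j0})_{j=1,2}\in\mathbb R^6$, give the three groups the respective weights

$$w=se_0+\frac1{\sqrt{m\mu}}\sum_{j,\pm}z_{j\pm}e_{j\pm},\qquad \Pi w,\qquad \frac1{\sqrt{m\mu}}\sum_jz_{j0}(e_{j+}-e_{j-}).$$

The residuals are then $\xi_{j\pm}=\pm\xi_j$, where

$$\xi_j=q\,\psi_j\Big(s+\frac{z_{j+}}{\sqrt m}\Big)+L_j(z),\qquad L_j(z):=\frac\alpha m\big[k(z_{j+}-z_{j-})+(m-2k)z_{j0}\big].$$

Write $p_j:=\psi_j'(s+z_{j+}/\sqrt m)$. A neuron of the first group has the gradient $m^{-1/2}\sum_j\xi_j[(\alpha+p_j)x_{j+}-\alpha x_{j-}]$. A neuron of the second group has the image of this vector under $\Pi$. A neuron of the third group has the gradient $m^{-1/2}\alpha\sum_j\xi_j(x_{j+}-x_{j-})$.

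So (1) preserves this form of the weights. With $\Delta s_t:=s_{t+1}-s_t$ and $\Delta z_t:=z_{t+1}-z_t$, it becomes

$$\Delta s_t=\eta'\sum_{\tau\le t}\beta^{t-\tau}f(s_\tau,z_\tau),\qquad \Delta z_t=\eta\mu\sum_{\tau\le t}\beta^{t-\tau}g(s_\tau,z_\tau), \tag{12}$$

where $(s_0,z_0)=0$ and

$$f=-\sum_j\xi_jp_j,\qquad (g_{j+},g_{j-},g_{j0})=\big(-\xi_j(\alpha+p_j),\ \alpha\xi_j,\ -\alpha\xi_j\big).$$

**Step 3: Activations adapted to a guessed drift.** Let $\mathcal K$ be the set of $\theta\varepsilon_0$-Lipschitz curves $\zeta:\mathbb R\to\mathbb R^6$ that vanish on $(-\infty,0]$ and are constant on $[S,\infty)$. This set is convex, and it is compact in the uniform norm. Its members are bounded by $C_1\theta^3$.

For $\zeta\in\mathcal K$, let $\tilde\zeta$ be its convolution with the standard Gaussian density. Then $\tilde\zeta$ is entire and bounded by $3C_1\theta^3$ on $|\mathrm{Im}\,x|<5/4$. On $\mathbb R$, both $\|\tilde\zeta-\zeta\|$ and $\|\tilde\zeta'\|$ are at most $\theta\varepsilon_0$. Define

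$$\psi_j(x):=\frac1q\Big[\Psi_j\Big(x-\frac{\tilde\zeta_{j+}(x)}{\sqrt m}\Big)-L_j\big(\tilde\zeta(x)\big)\Big].$$

For small $\theta$, we have $\psi_j\in\mathcal B$.

At a point with $z=\zeta(s)$, the argument $x=s+z_{j+}/\sqrt m$ is within $1$ of $s$. Hence $\|\tilde\zeta(x)-z\|\le2\theta\varepsilon_0$, and

$$\xi_j=\Psi_j(s)+O(\theta\varepsilon_0),\qquad p_j=\Psi_j'(s)/q+O(\theta\varepsilon_0). \tag{13}$$

Note that

$$-2\sum_j\Psi_j\Psi_j'=-2\rho\rho'=\varepsilon_0\,\mathrm{sech}^2(s/S)+\varepsilon_1\,\mathrm{sech}^2s .$$

Denote $\phi(s):=\gamma\omega+\omega^2\,\mathrm{sech}^2s$. For $0\le s\le S$ and small $\theta$, (13) gives

$$\eta'f(s,\zeta(s))\asymp\phi(s),\qquad g(s,\zeta(s))=\mathrm{Re}\sum_{l=1}^2A_l\,\rho(s)^le^{\mathrm ils}+O\big(\phi(s)/\eta'\big). \tag{14}$$

Here $A_1,A_2\in\mathbb C^6$ are constant vectors of norm $O(1)$. The second formula uses $\Psi_j\Psi_j'=\frac{(-1)^j}2\rho^2\sin2s+O(|\rho'|)$. In particular, $g(s,\zeta(s))=O(1)$.

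Now consider the *auxiliary dynamics*, obtained from (12) by evaluating $f$ and $g$ at $(s_\tau,\zeta(s_\tau))$ in place of $(s_\tau,z_\tau)$. We claim that, for every $\zeta\in\mathcal K$, it satisfies

$$0=s_0<s_1<\dots<s_T\le S,\qquad \|\Delta z_t\|\le\theta\varepsilon_0\,\Delta s_t\quad(0\le t<T). \tag{15}$$

**Step 4: The fast coordinate.** Suppose inductively that $s_0,\dots,s_t\in[0,S]$ for some $t<T$. By (14),

$$\Delta s_t\asymp\sum_{\tau\le t}\beta^{t-\tau}\phi(s_\tau)>0, \tag{16}$$

and the same holds at all earlier times.

While $s_t<1$, we have $\phi(s_\tau)\asymp\omega^2$, because $\gamma\le\omega$. Since also $1-\beta\le\omega$, during this first phase

$$\omega^2\min\{t+1,1/\omega\}\lesssim\Delta s_t\lesssim\omega^2(t+1).$$

The first phase therefore lasts $O(1/\omega)$ steps. If it ends, let $t_0$ be the first index with $s_{t_0}\ge1$. Then $1\lesssim\omega^2t_0^2$, so $\Delta s_{t_0-1}\gtrsim\omega$. Afterwards $\Delta s_t\ge\beta\Delta s_{t-1}+c(1-\beta)\omega$, so $\Delta s_t\gtrsim\omega$ persists.

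In either phase, it follows that $\sum_{\tau\le t}\mathrm{sech}^2s_\tau\lesssim1/\omega$. Hence

$$\sum_{\tau\le t}\beta^{t-\tau}\phi(s_\tau)\lesssim\omega . \tag{17}$$

By (16), $\Delta s_t\le C\omega$ for an absolute $C$, and likewise at earlier times. Choosing $C_1\ge C$ gives $s_{t+1}\le S$. This closes the induction and proves the first half of (15).

**Step 5: The slow coordinates.** We show that

$$\|\Delta z_t\|\lesssim\frac{\eta\mu}{\omega^2}\,\Delta s_t . \tag{18}$$

By (11), this gives the second half of (15) for small $\theta$.

In the first phase, (18) follows from $g=O(1)$ and $\Delta s_t\asymp\omega^2\sum_{\tau\le t}\beta^\tau$.

For $t\ge t_0$, we have $\Delta s_t\asymp\omega$, so it suffices to bound $\sum_{\tau\le t}\beta^{t-\tau}g(s_\tau,\zeta(s_\tau))$ by $O(1/\omega)$. The terms with $\tau<t_0$ contribute $O(t_0)=O(1/\omega)$. By (17), the error terms in (14) contribute $O(\omega/\eta')=O(\varepsilon_1/\omega)$.

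For the oscillating terms, we sum by parts as in the Kusmin–Landau inequality. For $l=1,2$,

$$\sum_{\tau=t_0}^t\beta^{t-\tau}\rho(s_\tau)^le^{\mathrm ils_\tau}=\sum_{\tau=t_0}^td_\tau\big(e^{\mathrm ils_{\tau+1}}-e^{\mathrm ils_\tau}\big),\qquad d_\tau:=\frac{\beta^{t-\tau}\rho(s_\tau)^l}{e^{\mathrm il\Delta s_\tau}-1}.$$

The modulus of this sum is at most $|d_{t_0}|+|d_t|+\sum_{\tau=t_0+1}^t|d_\tau-d_{\tau-1}|$. The denominators have modulus $\asymp\omega$, because $\Delta s_\tau\asymp\omega\le\theta$. The factors $\beta^{t-\tau}$ and $\rho(s_\tau)^l$ are monotone in $\tau$ and bounded by $1$. Moreover,

$$|\Delta s_\tau-\Delta s_{\tau-1}|\le(1-\beta)\Delta s_{\tau-1}+\eta'f(s_\tau,\zeta(s_\tau))\lesssim\phi(s_\tau).$$

By (17), the modulus of the sum is therefore at most

$$\frac C\omega+\frac C{\omega^2}\sum_{\tau\le t}\beta^{t-\tau}\phi(s_\tau)\lesssim\frac1\omega .$$

This proves (18).

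**Step 6: The fixed point.** Map $\zeta\in\mathcal K$ to the piecewise linear function through the points $(s_t,z_t)_{t\le T}$ of its auxiliary trajectory, extended by constants outside $[0,s_T]$. By (15), this maps $\mathcal K$ into itself.

The map is continuous. Indeed, $\tilde\zeta$ and $\tilde\zeta'$ depend continuously on $\zeta$ in the uniform norm, there are finitely many steps, and the $s_t$ are strictly increasing. Schauder's theorem gives a fixed point $\zeta$.

For this $\zeta$, we have $z_t=\zeta(s_t)$ for all $t\le T$. The auxiliary trajectory is thus the true trajectory (12). By (11) and (13), for small $\theta$,

$$\ell(W_t)=\xi_1^2+\xi_2^2=\rho(s_t)^2+O(\theta\varepsilon_0)\in[0.9,1.1].\qquad∎$$

### D.3 Proof of Theorem 5

By Lemma 4, it suffices to find a generalized network with $0<\|\xi(W_0)\|<2$ whose loss stays strictly above half of its initial value up to time $T$. Here $T:=\lfloor c\,T(\kappa,m)\rfloor$, or $T:=\lfloor c\kappa\rfloor$ for the claim about $\beta=0$. We may assume $T\ge1$.

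When all $\psi_{ri}$ vanish, the residual vector $\xi_t:=\xi(W_t)$ obeys

$$\xi_{t+1}=\xi_t-\eta\alpha^2G\xi_t+\beta(\xi_t-\xi_{t-1}).$$

We can choose the labels so that $\xi_0$ is any unit eigenvector of $G$. Then $\xi_t=\pi_t\xi_0$ for scalars $\pi_t$ with $\pi_{-1}=\pi_0=1$.

**Case 1: $\eta>1$.** Use the top eigenvector. Since $\eta\alpha^2(4+\mu)\ge2(1+\beta)$, we have $|\pi_{t+1}|\ge(1+\beta)|\pi_t|-\beta|\pi_{t-1}|$. By induction, $|\pi_t|$ never decreases.

**Case 2: $\eta\le1$ and $4\alpha^2\eta\mu T\le\gamma$.** Use a bottom eigenvector. Then $\pi_{t+1}-\pi_t=-\eta\alpha^2\mu\sum_{\tau\le t}\beta^{t-\tau}\pi_\tau$. By induction, $1\ge\pi_t\ge1-t/(4T)$ for $t\le T$. The loss stays at least $9/16$ of its initial value.

Recall that $\mu\le5/\kappa$. For small $c$, these two cases cover $\beta=0$ with $T\le c\kappa$, since then $\gamma=1$. They also cover every $\beta$ when $T\le2c\sqrt\kappa$, since $\gamma\ge1/T$. Only the following case is left.

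**Case 3: $\eta\le1$, $\gamma<4\alpha^2\eta\mu T$, and $T\le2c\,\kappa^{3/4}m^{-1/8}$.** Both $\sqrt m\,\gamma^3T/\eta$ and $\sqrt m\,\eta\mu^2\gamma T^3$ are at most

$$C\sqrt m\,\eta^2\mu^3T^4\le Cc^4 .$$

For small $c$, the conditions (10) hold, and Lemma 5 supplies the required network. ∎

Finally, we verify the remark in Section 4.2. Let $m=2$, $\eta\asymp1$ and $1-\beta\asymp\kappa^{-1/2}$, and take $T=\lfloor c\kappa^{5/6}\rfloor$ with $c$ small and $\kappa$ large. If $\eta>1$, Case 1 applies. Otherwise $\gamma^3T\lesssim\kappa^{-2/3}$ and $\mu^2\gamma T^3\lesssim c^3$, so (10) holds and Lemmas 4 and 5 apply.
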